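# On Noisy Decision Trees for DNF and CNF Formulas: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit a theorem of Kenyon and King on decision trees whose queries are answered correctly, independently, with probability $p>1/2$. We give a short proof that a function of $n$ bits with a $k$-DNF or a $k$-CNF representation can be computed with error probability at most $q<1/2$ by a tree of depth $O(n\log(k/q)/(2p-1)^2)$. The original bound has $(2p-1)^3$ in the denominator. The proof comes down to one geometric series and Markov's inequality.

## 1 Introduction

This paper gives a short proof that formulas with small terms or small clauses can be evaluated cheaply from unreliable readings of their variables. The setting is the noisy Boolean decision tree.

Such a tree has access to an unknown input $x\in\{0,1\}^n$. Each internal node names a bit, and the answer received for that bit selects a child. Every answer is correct with probability $p>1/2$, independently of the others, and a bit may be asked about many times. The tree computes $f$ with *tolerance* $q$ if, on every input $x$, it reaches a leaf labelled $f(x)$ with probability at least $1-q$. Its cost is its depth.

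For fixed $p$, depth $O(n\log(n/q))$ is always enough, since majority votes then recover the whole input. In 1990, Feige, Peleg, Raghavan and Upfal [3] showed that the factor $\log n$ is needed for parity but not for OR. Kenyon and King [8] then proved that $n$ can be replaced inside the logarithm by the smaller of the DNF and CNF widths of $f$. We prove their theorem in the following form.

**Theorem 1** *Let $1/2<p\le 1$ and $0<q<1/2$. Suppose that $f:\{0,1\}^n\to\{0,1\}$ has a CNF with clauses of size at most $N_0$ and a DNF with terms of size at most $N_1$, and let $k=\min\{N_0,N_1\}\ge 1$. Then $f$ is computed with tolerance $q$ by a deterministic noisy decision tree of depth at most*

$$2n\left\lceil \frac{2\ln(2k/q)}{(2p-1)^2}\right\rceil \;=\; O\!\left(\frac{n\log(k/q)}{(2p-1)^2}\right).$$

This implies the bound $O(n\log(k/q)/(2p-1)^3)$ of [8]. For example, the presence of a given subgraph with $k$ edges is expressed by a $k$-DNF. For fixed $p$, $q$ and $k$, it can therefore be tested with a constant number of queries per pair of vertices.

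The proof in [8] is the only earlier proof of the general theorem that we know. Its algorithm queries the least trusted variable of a plausible term or clause until one of them is confirmed. Its analysis divides the queries into four classes. It needs the mean and variance of last passage times of a biased random walk, as well as a bound on the total height of the highest excursions of $n$ such walks.

Our algorithm starts by sampling every variable, then samples whole terms at a time, and never waits for a term to be confirmed. As a result, the only quantity to estimate is the expected number of times that a running majority is wrong.

Several ingredients come from earlier work. Keeping running tallies and returning to a term that appears satisfied is the idea of Kenyon and King, who credit the approach of Kenyon and Yao [9]. For OR, Ben-David, Göös, Kothari and Watson [1, Appendix A] streamlined the argument of [8]. Their algorithm stays with a bit while it appears to be 1 and accepts when its budget runs out, and we use the same acceptance rule. Gu, Li and Xu [6] gave a simple algorithm for another special case, the threshold functions. Drawing all random outcomes in advance is a standard device, used for instance by Moser and Tardos [10]. Counting the times at which a running average is far from its mean goes back to Hsu and Robbins [7].

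The proof of Theorem 1 occupies Sections 2–4 and uses no outside result other than Markov's inequality. Section 5, which is not needed for it, applies the same argument to the expected number of queries.

## 2 Definitions and the Algorithm

### 2.1 Definitions

A *term* is a conjunction of literals, and a *$k$-DNF* is a disjunction of terms with at most $k$ literals each. We write $i\in M$ when the variable $x_i$ occurs in the term $M$.

If $k=N_0$, then $\neg f$ has a $k$-DNF by De Morgan's laws, and a tree for $\neg f$ becomes a tree for $f$ when its leaf labels are complemented. So we may assume that $f$ has a $k$-DNF. We fix one, with its terms listed in some order.

### 2.2 Notations

Set

$$b=\left\lceil \frac{2\ln(2k/q)}{(2p-1)^2}\right\rceil,\qquad R=\left\lfloor \frac nk\right\rfloor .$$

To *poll* a variable is to query it $b$ times. The *guess* $y_i$ is the majority of all the answers received for $x_i$ since the start of the algorithm, with ties resolved as 0. The vector $y=(y_1,\dots,y_n)$ is updated after every poll.

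### 2.3 Algorithm

Initialization: *Poll every variable once.*

While $f(y)=1$ and fewer than $R$ rounds have been performed, perform a *round*:

- *Take the first term satisfied by $y$, and poll each of its variables once.*

Output $f(y)$.

## 3 Correctness

We show that wrong guesses are rare, and then that a wrong output requires more of them than we are likely to see.

### 3.1 Behaviour of running majorities

Fix the input $x$. For each variable, draw in advance the answers to an infinite sequence of polls, and let the $t$-th poll of that variable receive the $t$-th set of answers. Every query still gets a fresh independent answer, so the distribution of the computation is unchanged.

For $t\ge1$, call the pair $(i,t)$ *bad* if the guess obtained from the first $t$ polls of $x_i$ differs from $x_i$. Let $W_i$ be the number of $t\ge 1$ for which $(i,t)$ is bad. These definitions refer only to the answers drawn in advance, and not to the choices of the algorithm.

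**Lemma 1** *For every $i$, $E(W_i)\le q/k$.*

**Proof:** The first $t$ polls consist of $s=tb$ answers. If $(i,t)$ is bad, then at least half of them are wrong. There are at most $2^s$ such patterns of right and wrong answers. Since $1-p<p$, each has probability at most $(p(1-p))^{s/2}$. Hence

$$\Pr\{(i,t)\text{ is bad}\}\le \big(4p(1-p)\big)^{s/2}=\big(1-(2p-1)^2\big)^{s/2}\le e^{-(2p-1)^2tb/2}\le\left(\frac{q}{2k}\right)^t .$$

As $q/(2k)<1/2$, the sum over $t\ge1$ is at most $q/k$. •

### 3.2 The two kinds of error

The next lemma involves no probability.

**Lemma 2** *(a) Suppose that $x$ satisfies a term $M$ and the output is 0. Then $\sum_{i\in M}W_i\ge1$.*

*(b) Suppose that $f(x)=0$ and the output is 1. Then $\sum_{i=1}^nW_i\ge R+1$.*

**Proof:** At any moment after the initialization, call $(i,t)$ *current* if $x_i$ has been polled exactly $t$ times. Whenever $y_i\ne x_i$, the current pair of $x_i$ is bad.

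(a) The final $y$ does not satisfy $M$, whereas $x$ does. So $y_i\ne x_i$ for some $i\in M$, and this gives a bad pair.

(b) Since the output is 1, all $R$ rounds were performed. At the start of each round, the chosen term is satisfied by $y$ but not by $x$, so one of its variables has a bad current pair. The round polls that variable, and the pair is never current again. The rounds thus give $R$ distinct bad pairs. At the end $f(y)\ne f(x)$, so $y\neq x$ and a further bad pair is current. •

We now apply Markov's inequality. If $f(x)=1$, fix a term $M$ satisfied by $x$. It has at most $k$ variables, so

$$\Pr\{\text{output }0\}\le \sum_{i\in M}E(W_i)\le k\cdot\frac qk=q. \tag{1}$$

If $f(x)=0$, then since $R+1>n/k$,

$$\Pr\{\text{output }1\}\le \frac1{R+1}\sum_{i=1}^nE(W_i)\le \frac kn\cdot n\cdot\frac qk=q. \tag{2}$$

The algorithm therefore has tolerance $q$.

## 4 The Number of Queries

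The initialization makes $n$ polls, and the rounds make at most $kR\le n$ more, whatever the answers are. The algorithm is thus a deterministic decision tree of depth at most $2nb$. Since $k/q>2$, we have $b\le 6\ln(k/q)/(2p-1)^2$. This completes the proof of Theorem 1. •

## 5 Further Directions

If cost is measured by the expected number of queries, changing the way we poll gives a sharp leading constant.

**Theorem 2** *Fix $p$ with $1/2<p<1$. Let $f$, $k$ and $q$ be as in Theorem 1, with $k/q\ge e$. There is an algorithm, with no bound on its depth, that computes $f$ with tolerance $q$ and whose expected number of queries on every input is at most*

$$(1+o(1))\,\frac{n\ln(k/q)}{(2p-1)\ln\frac p{1-p}} .$$

*The $o(1)$ term depends only on $p$ and $k/q$, and tends to 0 as $k/q\to\infty$.*

For $q=o(1)$, this bound was known for OR [13] and for threshold functions [12, 6]. By [6, Theorem 1.3], when $q=o(1)$ and $k\le(n+1)/2$, deciding whether at least $k$ bits equal 1 requires this many queries in expectation, up to a factor $1-o(1)$. That function has a $k$-DNF, so the constant cannot be lowered in general.

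**Proof:** Put

$$L=\ln\frac kq\ge 1,\qquad \epsilon=\frac{q}{12kL},\qquad a=\left\lceil\frac{\ln(1/\epsilon)}{\ln(p/(1-p))}\right\rceil,\qquad R=\left\lfloor\frac n{kL}\right\rfloor .$$

A poll is now Wald's sequential test [11], which is also used in [12, 6]. It queries the variable until one value leads the other by $a$ answers within that poll, and casts one *vote* for the leader. The guess $y_i$ is the majority of the votes on $x_i$, with ties resolved as 0. The algorithm is otherwise unchanged.

By the gambler's ruin formulas [4, Chapter XIV], a vote is wrong with probability $\theta=1/(1+(p/(1-p))^a)\le\epsilon$. The expected length of a poll is $(1-2\theta)a/(2p-1)\le a/(2p-1)$.

If $(i,t)$ is bad, then some $\lceil t/2\rceil$ of the first $t$ votes on $x_i$ are all wrong. Grouping $t=2j-1$ with $t=2j$, and using $\epsilon\le1/8$, we get

$$E(W_i)\le\sum_{t\ge1}2^t\epsilon^{\lceil t/2\rceil}=\frac32\sum_{j\ge1}(4\epsilon)^j\le12\epsilon=\frac q{kL}.$$

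The proof of Lemma 2 does not depend on the value of $R$ or on how polls are carried out. As in (1) and (2), the error probability is therefore at most $q/L\le q$ when $f(x)=1$, and at most $nq/(kL(R+1))\le q$ when $f(x)=0$.

There are at most $n+kR\le(1+1/L)n$ polls. Each has expected length at most $a/(2p-1)$, conditional on everything before it. The expected cost is thus at most $(1+1/L)\,na/(2p-1)$. Since $\ln(1/\epsilon)=L+\ln(12L)$, the theorem follows. •

Width alone does not determine the cost of every function. Kenyon and King point out that, for fixed $p$ and $q$, the OR of $\sqrt n$ disjoint ANDs of size $\sqrt n$ needs only $O(n)$ queries. Lower bounds for large classes of functions appear in [2, 5, 6]. It would be interesting to know whether counting bad pairs also gives upper bounds in terms of a parameter finer than width.
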